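# Look-Ahead Event-Triggered Control Under Markov Packet Drops: Counterexamples and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Bose and Tallapragada (arXiv:1912.03728) asserts that a look-ahead transmission policy keeps the second moment of a scalar plant below $\max\{c^{2k}x_0^2,B\}$ over an action-dependent Markov channel. We show that this theorem is false, so it has no proof at full strength. It fails already for Gaussian noise and i.i.d. packet drops, and on some Markov channels its hypotheses hold although no policy meets the bound. We then give a short proof of a corrected theorem for the same policy. The bound holds under two additional hypotheses: a stronger spectral condition on the channel and an explicit lower bound on the look-ahead parameter. Neither can be omitted. Without them, a bound of the same form holds with a slower rate and a larger ultimate bound.

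## I. Introduction

A sensor that reports over a lossy channel must start transmitting before the plant state becomes too large, since its first attempts may fail. Bose and Tallapragada [1] study a policy that does this by predicting the performance at the next reception. Their main result, Theorem IV.10, states that the policy achieves a prescribed convergence rate and ultimate bound. This paper disproves that statement and proves a weaker one by a one-step Lyapunov argument.

*Literature Review:* The policy was introduced for i.i.d. drops by Tallapragada, Franceschetti and Cortés [2] and extended to action-dependent Markov channels in [1]. A journal version of [1] is [3]; our statement numbers and claims refer to the arXiv version. The argument in [1] combines closed forms of matrix series, a convexity analysis, a sign-monotonicity theorem from [2], and a reduction to an "online" objective, also from [2]. We know of no earlier correction of it.

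The closest precedent for our positive result is Theorem 1 of Quevedo, Gupta, Ma and Yüksel [4]. For a fixed-threshold trigger and i.i.d. drops, they bound a one-step drift separately under silence, loss and reception, and we follow that scheme. Lyapunov weights that depend on the channel state are standard for Markov jump linear systems [5]. The distinction between stability at stopping times and stability at all times is familiar from Kalman filtering with Markov losses [6], [7].

*Contributions:* First, we give two counterexamples to the theorem of [1] (Propositions IV.1 and IV.2). Each violates both of its conclusions, for any look-ahead parameter and with arbitrarily large $B$. Second, we prove a corrected guarantee for the unmodified policy (Theorem V.3). The proof uses no lemma of [1] or [2]. It rests on the fact that a silent sensor has a small estimation error, together with one drift inequality. The Appendix identifies two invalid steps in the original proof.

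*Notation:* We write $\mathbb N=\{1,2,\dots\}$ and $y_+=\max\{y,0\}$. The vector of ones is $\mathbf 1$ and the $i$th standard basis vector is $\boldsymbol\delta_i$. Vector inequalities are elementwise. The expectation of $X$ times the indicator of an event $A$ is $\mathbb E[X;A]$.

## II. System Description

This section recalls the model of [1]. The initial plant state $x_0$ and channel state $\gamma_0$ are deterministic.

### A. Plant and Controller Model

The closed loop is
$$x_{k+1}=ax_k+L\hat x_k^++v_k,\qquad |a|>1 .$$
The noise $v_k$ is i.i.d. with mean zero and variance $M\in(0,\infty)$. The gain $\bar a:=a+L$ and the target rate $c$ satisfy $0<|\bar a|<c<1$. Put
$$\bar M:=\frac{M}{a^2-1},\qquad q:=\frac{|\bar a|}{c},\qquad \kappa:=\frac1{1-q}.$$

Let $t_k,r_k\in\{0,1\}$ indicate a transmission and a reception at time $k$, with $t_0=r_0=1$. The controller predicts $\hat x_k:=\bar a\hat x_{k-1}^+$. It sets $\hat x_k^+=x_k$ if $r_k=1$, and $\hat x_k^+=\hat x_k$ otherwise. For $k\ge1$, let $R_k$ be the last reception time strictly before $k$. Then
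$$\hat x_k=\bar a^{\,k-R_k}x_{R_k},\qquad z_k:=x_k-\hat x_k=\sum_{i=R_k}^{k-1}a^{k-1-i}v_i. \tag{1}$$
Put $N_k:=c^{2(k-R_k)}x_{R_k}^2$. From (1) and the convexity inequality $(y+z)^2\le y^2/q+\kappa z^2$, we get
$$\hat x_k^2\le q^2N_k,\qquad x_k^2\le qN_k+\kappa z_k^2. \tag{2}$$

### B. Channel Model

The channel has a state $\gamma_k\in\{1,\dots,n\}$, column-stochastic transition matrices $\mathbf P_0,\mathbf P_1$, and drop probabilities $e_i\in[0,1]$. We write $r_k=t_k\omega_k$, where $\omega_k$ indicates whether a packet sent at time $k$ would arrive.

Let $\mathcal F_k$ be the entire history up to and including $x_k$, $\gamma_k$ and the decision $t_k$. Given $\mathcal F_k$, the variables $v_k$, $\omega_k$ and $\gamma_{k+1}$ are independent, and $v_k$ has the noise law. The state $\gamma_{k+1}$ has law $\mathbf P_{t_k}\boldsymbol\delta_{\gamma_k}$. For $k\geq1$, $\omega_k=0$ with probability $e_{\gamma_k}$.

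Let $\mathbf E:=\operatorname{diag}(e_i)$ and $d_i:=1-e_i$, and let $\rho$ be the spectral radius of $\mathbf P_1\mathbf E$. As in [1], we assume throughout that
$$a^2\rho<1,$$
so that the series defining the policy converges. If the sensor transmits at every step starting from channel state $i$, the number $W$ of drops before the first reception has law
$$\Pr{}_i[W=w]=\mathbf d^T(\mathbf P_1\mathbf E)^w\boldsymbol\delta_i,\qquad w\ge0 .$$
These numbers sum to one because $\mathbf d^T=\mathbf 1^T(\mathbf I-\mathbf P_1\mathbf E)$. We write $\mathbb E_i$ for expectation under this law.

### C. Control Objective

For a given $B>0$, the *offline objective* is
$$\mathbb E[x_k^2]\le\max\{c^{2k}x_0^2,B\}\quad\text{for all }k\ge0. \tag{3}$$
With $h_k:=x_k^2-\max\{N_k,B\}$, the *online objective* is
$$\mathbb E[h_k\mid I_{R_k}^+]\le0\quad\text{for all }k\ge1. \tag{4}$$
At a reception time $s$, the information $I_s^+$ is equivalent to $(s,x_s,\gamma_s)$. Equation (8) of [1] prints $h_k^2$ for $h_k$, an evident misprint; compare [2, eq. (9)].

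## III. The Transmission Policy and Its Claimed Guarantee

The sensor tracks the channel by a probability vector $\mathbf p_k$. It sets $\mathbf p_{k+1}=\mathbf P_1\boldsymbol\delta_{\gamma_k}$ if $r_k=1$, and $\mathbf p_{k+1}=\mathbf P_{t_k}\mathbf p_k$ otherwise. For $D\in\mathbb N$, the *look-ahead function* is
$$\mathcal G_k^D:=\sum_{w\ge D}\Omega_k(w)\Big[(\bar a^w\hat x_k+a^wz_k)^2+\bar M(a^{2w}-1)-\max\{c^{2w}N_k,B\}\Big], \tag{5}$$
where $\Omega_k(w):=\mathbf d^T(\mathbf P_1\mathbf E)^{w-D}\mathbf P_0^D\mathbf p_k\ge0$. This is [1, eqs. (11), (13), (15)] with $x_k=\hat x_k+z_k$.

The event-triggered policy [1, eq. (14)] is, for $k\geq1$,
$$\mathcal T_{et}^D:\quad t_k=1\iff \mathcal G_k^D\ge0\ \text{ or a packet was dropped at time }k-1 .$$

The vector $\mathbf Q(D)$ of [1, Theorem IV.9] has entries
$$Q_i(D)=\bar M\,\mathbb E_i\big[a^{2(D+W)}-1\big]-B\,\mathbb E_i\big[c^{2W}\big(1-q^{2(D+W)}\big)\big]. \tag{6}$$
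The last expectation lies in $(0,1]$. Hence $\mathbf Q(D)<\mathbf 0$ for all large $B$, and
$$\mathbf Q(D)<\mathbf 0\ \implies\ B>\bar M(a^{2D}-1)\ge Ma^{2D-2}. \tag{7}$$

Finally, [1, Appendix B] defines a finite threshold $B^*$. We need only that it depends on $a,\bar a,c,M$ alone.

**Claimed guarantee** ([1, Theorem IV.10]). *If $B>B^*$ and $\mathbf Q(D)<\mathbf 0$, then $\mathcal T_{et}^D$ meets both (3) and (4).*

## IV. Counterexamples

### A. Failure of the Convergence Rate

Over an i.i.d. channel with drop probability $e$, a run of drops contributes a term to the second moment that shrinks by the factor $a^2e$ per step. The claimed guarantee allows this factor to exceed $c^2$.

**Proposition IV.1** (Failure over an i.i.d. channel). *Let $n=1$ and $c^2<a^2e<1$. For every noise law, every $D\in\mathbb N$ and all $B'\ge B>0$, there are $x_0$ and $k\geq1$ such that, under $\mathcal T_{et}^D$,*
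$$\mathbb E[x_k^2;R_k=0]>\max\{c^{2k}x_0^2,B'\}. \tag{8}$$
*For this $x_0$, both (3) and (4) fail.*

*Proof.* Let $\zeta_k:=\sum_{i=0}^{k-1}a^{-1-i}v_i$, so that $z_k=a^k\zeta_k$ when $R_k=0$. A series of independent centered variables with summable variances converges almost surely and in $L^2$ [8, Ch. 12]. Thus $\zeta_k\to\zeta$ in both senses, with $\mathbb E[\zeta^2]=\bar M>0$. Choose $C$ so large that the event $A:=\{\sup_k\zeta_k^2\le C\}$ has $\eta:=\mathbb E[\zeta^2;A]>0$.

Put $g(b):=\sum_{w\ge D}(1-e)e^{w-D}b^w$, which is finite and positive for $0<b\le a^2$. On $A\cap\{R_k=0\}$, the square in (5) is at most $qc^{2(k+w)}x_0^2+\kappa Ca^{2(k+w)}$. On that event, therefore,
$$\mathcal G_k^D\le(\kappa C+\bar M)\,g(a^2)\,a^{2k}-(1-q)\,g(c^2)\,c^{2k}x_0^2. \tag{9}$$
Fix $\Gamma$ with $(1-q)g(c^2)\Gamma>(\kappa C+\bar M)g(a^2)$. Then fix $s\in\mathbb N$ with $(a^2e/c^2)^s\eta>\Gamma$.

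For $m\in\mathbb N$, take $x_0^2=\Gamma(a^2/c^2)^m$. The right side of (9) is negative for $k\le m$. By induction, on $A$ the sensor is silent at times $1,\dots,m$.

Now let $k=m+s$. The event $\{\omega_{m+1}=\dots=\omega_{m+s}=0\}$ has probability $e^s$ and is independent of the noise. Together with $A$, it forces $R_k=0$. Hence
$$\frac{\mathbb E[x_k^2;R_k=0]}{c^{2k}x_0^2}\ \ge\ \frac{(a^2e/c^2)^s}{\Gamma}\,\mathbb E\Big[\big(\zeta_k+(\bar a/a)^kx_0\big)^2;A\Big].$$
Let $m\to\infty$. Since $|(\bar a/a)^kx_0|\le\sqrt\Gamma\,q^m\to0$, the right side tends to $(a^2e/c^2)^s\eta/\Gamma>1$. Also $c^{2k}x_0^2=\Gamma c^{2s}a^{2m}\to\infty$. So (8) holds for large $m$.

Inequality (8) contradicts (3). It also gives $\mathbb E[h_k;R_k=0]>0$, which contradicts (4) because $I_{R_k}^+$ determines $R_k$. ∎

Every large $B$ satisfies $B>B^*$ and $\mathbf Q(D)<\mathbf 0$, so this disproves the claimed guarantee. One instance is the plant simulated in [1], with $a=1.1$, $c=0.98$ and Gaussian noise, over an i.i.d. channel with $e=0.8$. There $c^2=0.9604<0.968=a^2e<1$. For $n=1$ the policy is that of [2], so the proposition applies to that policy too.

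### B. Failure of the Ultimate Bound

The next example has $\rho=0$, so the preceding obstruction is absent. It shows that changing the trigger cannot rescue the claim.

**Proposition IV.2** (Failure of every policy). *Let $a=2$, $\bar a=c^2=1/3$, $M=3$ and $x_0=0$, with any noise law. For every $D\in\mathbb N$ and $\Lambda\ge2$, there are a channel with $\rho=0$, a state $\gamma_0$ and a bound $B>B^*$ such that $\mathbf Q(D)<\mathbf 0$, yet every transmission policy has*
$$\sup_k\mathbb E[x_k^2]>\Lambda B .$$
*In this system no policy meets (3) or (4), or even satisfies $\mathbb E[h_k]\le0$ for all $k\ge1$.*

*Proof.* For $\ell\in\mathbb N$, put $J:=4^\ell$, $n:=J+\ell+1$ and $B:=3\cdot4^D\cdot12^\ell$. Let $\mathbf P_0=\mathbf P_1$ be the cyclic shift $i\mapsto i+1$ modulo $n$. Start from $\gamma_0=n$, so that $\gamma_k=k$ for $1\le k\le n$. Set
$$e_i=\tfrac14\ \ (i\le J),\qquad e_i=1\ \ (J<i<n),\qquad e_n=0 .$$
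Then $\mathbf P_1\mathbf E$ is nilpotent, $\bar M=1$ and $q^2=1/3$.

*Claim (a): $\mathbf Q(D)<\mathbf 0$.*

Let $\phi_i:=\mathbb E_i[4^W]$. For $i>J$ we have $W=n-i\le\ell$. For $i\le J$ we have $\phi_i=\frac34+\phi_{i+1}$ and $\Pr_i[W=0]=\frac34$. Thus every state satisfies $\phi_i\le4^\ell+\frac34J\le2\cdot4^\ell$ and $\mathbb E_i[c^{2W}]\ge3^{-\ell}$. By (6),
$$Q_i(D)\le2\cdot4^{D+\ell}-1-\tfrac23\,3^{-\ell}B=-1 .$$

*Claim (b): Every policy has $\mathbb E[x_n^2]\ge\frac94\,16^\ell$.*

For $1\le s\le J$, let $A_s:=\{\omega_s=1,\ \omega_{s+1}=\dots=\omega_{n-1}=0\}$. These events are disjoint, and $\Pr[A_s]=\frac34\,4^{s-J}$. On $A_s$,
$$x_n=\big[\bar a^{\,n-s}\hat x_s^++2^{n-s}(x_s-\hat x_s^+)\big]+\sum_{i=s}^{n-1}2^{n-1-i}v_i .$$
The sum is centered and independent of the pair formed by the bracket and $A_s$. Its variance is $4^{n-s}-1\ge\frac34\,4^{n-s}$. Summing over $s$ gives $\mathbb E[x_n^2]\ge\frac9{16}J\,4^{n-J}=\frac94\,16^\ell$.

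For large $\ell$ we have $B>B^*$ and $\frac94\,16^\ell>\Lambda B$, which proves the first assertion and rules out (3). Finally, (4) implies $\mathbb E[h_k]\le0$ for all $k\geq1$. That condition gives
$$\mathbb E[x_k^2]\le B+\mathbb E[N_k]\le B+\sum_{s=0}^{k-1}3^{s-k}\,\mathbb E[x_s^2].$$
By induction $\mathbb E[x_k^2]\le2B$ for all $k$, a contradiction. ∎

## V. Performance Guarantees

We now prove the corrected theorem. This section does not depend on Section IV. The first lemma is all that we need to know about the look-ahead function.

**Lemma V.1** (Silence implies a small error). *Under $\mathcal T_{et}^D$, if $t_k=0$ then*
$$a^2z_k^2\le4a^{2-2D}(c^2N_k+B).$$

*Proof.* Since $\mathcal G_k^D<0$, the bracket in (5) is negative for some $w\ge D$. For this $w$, $(\bar a^w\hat x_k+a^wz_k)^2\le c^2N_k+B$. By (2), also $(\bar a^w\hat x_k)^2\le c^2N_k+B$. Hence $a^{2D}z_k^2\le a^{2w}z_k^2\le4(c^2N_k+B)$. ∎

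Fix $\lambda\in[c^2,1)$ with $\lambda>a^2\rho$, and define
$$\boldsymbol\beta^T:=\mathbf d^T\Big(\mathbf I-\frac{a^2}{\lambda}\mathbf P_1\mathbf E\Big)^{-1},\qquad \varepsilon=\varepsilon(\lambda):=\frac{(1-q)^2}{4\max_i\beta_i}.$$
Then $\beta_i=\mathbb E_i[(a^2/\lambda)^W]\ge1$, and the definition rearranges to
$$\lambda d_i+a^2e_i(\boldsymbol\beta^T\mathbf P_1)_i=\lambda\beta_i. \tag{10}$$
For $k\ge1$, put
$$Y_k:=\lambda^{k-R_k}x_{R_k}^2\ \ge N_k,\qquad \xi_k:=(1-t_k)\,(a^2z_k^2-\varepsilon\lambda Y_k)_+ .$$

**Lemma V.2** (Second-moment bound from a one-step drift). *Consider any policy that transmits at the step after each drop. If $\mathbb E[\xi_k]\le\bar\xi$ for all $k\ge1$, then*
$$\mathbb E[x_k^2]\le\max\Big\{\lambda^kx_0^2,\ \frac{M+\bar\xi}{\varepsilon(1-\lambda)}\Big\}\quad\text{for all }k\ge0 .$$

*Proof.* Let $\alpha:=(1+q)/2$ and $K:=\kappa\max_i\beta_i$, so that $2K\varepsilon=\alpha-q=1-\alpha$. For $k\geq1$, define
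$$V_k:=\max\big\{qY_k+\kappa\beta_{\gamma_k}z_k^2,\ (1-t_k)\,\alpha Y_k\big\}.$$
By (2), $x_k^2\le V_k$. Time $k$ has three possible outcomes.

*Reception.* Here $Y_{k+1}=\lambda x_k^2$ and $z_{k+1}=v_k$, so
$$V_{k+1}\le\alpha\lambda x_k^2+Kv_k^2. \tag{11}$$

*Drop.* Here $Y_{k+1}=\lambda Y_k$, $z_{k+1}=az_k+v_k$ and $t_{k+1}=1$, so
$$V_{k+1}=q\lambda Y_k+\kappa\beta_{\gamma_{k+1}}(az_k+v_k)^2. \tag{12}$$

*Silence.* Here $Y_{k+1}=\lambda Y_k$ and $z_{k+1}^2\le2a^2z_k^2+2v_k^2\le2(\varepsilon\lambda Y_k+\xi_k+v_k^2)$. Since $q+2K\varepsilon=\alpha$,
$$V_{k+1}\le\alpha\lambda Y_k+2K(\xi_k+v_k^2)\le\lambda V_k+2K(\xi_k+v_k^2). \tag{13}$$

If $k\geq1$, $t_k=1$ and $\gamma_k=i$, the first two outcomes have probabilities $d_i$ and $e_i$. Averaging (11) and (12), and using (2) and then (10), we obtain
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le q\lambda Y_k+\kappa\big[\lambda d_i+a^2e_i(\boldsymbol\beta^T\mathbf P_1)_i\big]z_k^2+KM=\lambda V_k+KM .$$
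Together with (13), this gives
$$\mathbb E[V_{k+1}]\le\lambda\,\mathbb E[V_k]+2K(M+\bar\xi).$$
Time $0$ is a reception, so (11) gives $\mathbb E[V_1]\le\alpha\lambda x_0^2+KM$. Iterating, and using $2K=(1-\alpha)/\varepsilon$, we get for $k\ge1$
$$\mathbb E[x_k^2]\le\alpha\,\lambda^kx_0^2+(1-\alpha)\,\frac{M+\bar\xi}{\varepsilon(1-\lambda)} .$$
A convex combination of two numbers is at most their maximum. The case $k=0$ is trivial. ∎

**Theorem V.3** (Corrected guarantee for the event-triggered policy). *Let $a^2\rho<1$, $B>0$ and $D\in\mathbb N$. Under $\mathcal T_{et}^D$, the following hold for all $x_0$ and $\gamma_0$.*

*(a) If $\mathbf Q(D)<\mathbf 0$ and*
$$a^2\rho<c^2,\qquad a^{2D-2}\ge\frac{5}{(1-c^2)\,\varepsilon(c^2)}, \tag{14}$$
*then the offline objective (3) is met.*

*(b) With no further hypothesis, let $\max\{c^2,a^2\rho\}<\lambda<1$ and choose $m\in\mathbb N$ with $4(c^2/\lambda)^m\le\varepsilon(\lambda)$. Then, for all $k\geq0$,*
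$$\mathbb E[x_k^2]\le\max\{\lambda^kx_0^2,B'\},\qquad B':=\frac{4B+(1+m^2a^{2m})M}{(1-\lambda)\,\varepsilon(\lambda)} .$$

*Proof.* **(a)** Take $\lambda=c^2$, so that $Y_k=N_k$. By (14), $4a^{2-2D}\le\varepsilon$. Lemma V.1 then gives $\xi_k\le\bar\xi:=4a^{2-2D}B$. By (7) and (14),
$$M+\bar\xi\le5a^{2-2D}B\le\varepsilon(1-c^2)B .$$
Lemma V.2 now yields (3).

**(b)** If $k-R_k\ge m$, then $4c^2N_k\le\varepsilon\lambda Y_k$, and Lemma V.1 gives $\xi_k\le4B$. If $k-R_k<m$, then (1) and the Cauchy–Schwarz inequality give
$$\xi_k\le a^2z_k^2\le m\,a^{2m}\sum_{i=(k-m)_+}^{k-1}v_i^2 .$$
Thus $\mathbb E[\xi_k]\le4B+m^2a^{2m}M$, and Lemma V.2 applies. ∎

**Remark V.4** (The added hypotheses). Condition (14) does not involve $B$, and $B>B^*$ is not needed. When $a^2\rho<c^2$, one can therefore satisfy part (a) by choosing first $D$ and then $B$.

By Proposition IV.1, the first condition in (14) cannot be weakened to $a^2\rho<\mu$ for any $\mu>c^2$, however large $D$ and $B$ are. By Proposition IV.2, the second condition cannot be deleted. The same two propositions show that part (b) fails in general with $\lambda=c^2$, or with $B'=B$.

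The constants are conservative. The simulations in [1], which use $a=1.1$ and $D\le3$, are covered by part (b) but not by part (a).

**Remark V.5** (What remains of the online objective). The closed loop restarts at each reception time $S_j$, with initial data $(x_{S_j},\gamma_{S_j})$. Under the hypotheses of part (a), on $\{S_j<\infty\}$ we therefore have
$$\mathbb E\big[x_{S_j+w}^2\mid I_{S_j}^+\big]\le\max\{c^{2w}x_{S_j}^2,B\}\quad\text{for all }w\ge0 .$$

Objective (4) also conditions on the absence of later receptions, and it does not follow from these hypotheses. Take $n=1$, $a=3$, $0<9e<c^2$, $x_0=0$ and $v_k=\pm1$. Under any policy, $\{R_k=0\}$ has probability at least $e^{k-1}>0$. On this event $|x_k|\ge3^{k-1}/2$ by (1). So (4) fails for large $k$, whatever $B$ and $D$ are.

## VI. Conclusion

The guarantee in [1, Theorem IV.10] is false in both its online and its offline part. For the same policy, one drift inequality recovers the offline part under the additional conditions (14). It also gives exponential convergence with weaker constants whenever $a^2\rho<1$. We have not determined the smallest admissible $D$, settled the boundary case $a^2\rho=c^2$, or examined the transmission-fraction bounds of [1].

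## Appendix: Two Invalid Steps in the Original Proof

Both examples use a lossless channel ($n=1$, $e=0$) and $x_0=0$.

### A. The Online Objective Does Not Imply the Offline Objective

This implication is [1, Lemma II.1], taken from [2, Lemma III.1]. Let $a=2$, $\bar a=0.1$, $c^2=0.9$, $B=3.5$ and $D=1$. Let $v_k$ equal $3$ with probability $1/4$ and $-1$ with probability $3/4$, so that $M=3$.

If $t_k=0$, then $\mathbb E[h_{k+1}\mid\mathcal F_k]=\mathcal G_k^1<0$. If $t_k=1$, then
$$\mathbb E[h_{k+1}\mid\mathcal F_k]=0.01x_k^2+3-\max\{0.9x_k^2,\,3.5\}\le3-\tfrac{89}{90}\cdot3.5<0 .$$
Since $r_k=t_k$, the information $I_{R_{k+1}}^+$ is $\mathcal F_k$-measurable. So $\mathcal T_{et}^1$ meets (4).

On the other hand, $\mathcal G_1^1=4v_0^2-0.5>0$, so time $1$ is always a reception. With probability $3/16$ we have $(v_0,v_1)=(3,-1)$. In that case $\mathcal G_2^1=1.97^2+3-7.29<0$, so the sensor is silent and $x_3=-1.97+v_2$. Therefore
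$$\mathbb E[x_3^2]=3+\mathbb E[(x_3-v_2)^2]\ge3+\tfrac3{16}\cdot1.97^2>3.72>B,$$
and (3) fails.

### B. The Performance Function Can Have Positive Mean at the Next Reception

Claim (b) in the proof of [1, Theorem IV.10] states that $\mathbb E[h_{S_{j+1}}\mid I_{S_j}^+]<0$. Its derivation applies identities for fixed times at the random time $T_j-D$, where $T_j$ is the trigger time. In general, $T_j-D$ is not a stopping time.

Take any $B$ and $D$ with $\mathbf Q(D)<\mathbf 0$, and choose $0<p<M/B$. Let $v_k$ equal $\pm\sqrt{M/p}$ with probability $p/2$ each, and $0$ otherwise. While the state remains zero, $\mathcal G_k^D=\bar M(a^{2D}-1)-B<0$ by (7). The first nonzero state has $x_k^2=M/p>B$, which makes $\mathcal G_k^D$ positive and triggers a reception. Hence $h_{S_1}=M/p-B>0$ almost surely.
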